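\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\begin{document}
\title{How Many Queries Break an Oracle that Reports\\the AUC of a Random Subset?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contest organizer can try to protect $n$ test labels by scoring each submission on a fresh random subset of about $m$ examples. We determine, up to constant factors, how much protection this gives when the score is the Area Under the ROC Curve (AUC). For $\ln^3 n\le m\le n/2$, the number of queries that breaks the oracle is
\[
\Theta\left(\frac{n^2}{m^{3/2}}+\frac{n\ln(n/m)}{\ln n}\right).
\]
With this many queries, a polynomial-time attack recovers every label. With a small fraction of them, no adaptive attack predicts random labels much better than chance. The attack combines tied guesses with the arithmetic of the reported fraction. Ties are essential: without them the answer becomes $\Theta(n^2/m)$, which is larger by a factor of up to $\sqrt m$.
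\end{abstract}

\section{Introduction}
A leaderboard score is a function of the test labels, so each score discloses something about them. Whitehill \cite{W16} showed that a single AUC score can be enough to deduce individual labels. His description of a contest allows the oracle to score a randomized subset of the test set, and he suggests noise and query limits as safeguards. His analysis treats one query on the full test set, and leaves open what many queries can achieve against such safeguards.

Random subsets are an attractive source of noise, because every reported number remains the true AUC of the submission on real data. A subset of size $m$ has sampling error about $m^{-1/2}$, while one label moves the mean score by about $1/n$. This suggests that the labels are safe for about $n^2/m$ queries.

That estimate is wrong by a polynomial factor. The AUC is a fraction whose denominator records the class counts of the subset, and a contestant who ties most of the guesses can use those counts to cancel the sampling error. We find the exact extent of this weakness. Our {\bf contributions} are:
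\begin{itemize}
\item[(a)] Two attacks, for small and large subsets, that recover all labels with $O(Q)$ queries, where
\[
Q=\frac{n^2}{m^{3/2}}+\frac{n\ln(n/m)}{\ln n}.
\]
Thus $O(n)$ queries suffice as soon as $m\ge n^{2/3}$. Scoring a random half of the test set gives only a constant factor more protection than scoring all of it.
\item[(b)] A matching lower bound for all adaptive attacks, with no limit on computation. Its core is that an AUC score can locate one example in the ranking to at most $O(\sqrt m)$ distinguishable positions, however the other examples are arranged.
\item[(c)] A proof that breaking ties before scoring restores the $n^2/m$ level of protection.
\end{itemize}

\begin{table}[h]
\begin{center}
\begin{tabular}{l||c|c|c|c|c}
Subset size $m$ & $n^{1/3}$ & $n^{1/2}$ & $n^{2/3}$ & $n^{0.9}$ & $n/2$\\\hline
Ties allowed & $n^{3/2}$ & $n^{5/4}$ & $n$ & $n$ & $n/\ln n$\\
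Ties broken & $n^{5/3}$ & $n^{3/2}$ & $n^{4/3}$ & $n^{1.1}$ & $n$
\end{tabular}
\end{center}
\caption{Order of the number of queries that is necessary and sufficient to learn most labels.}
\end{table}

\section{Related Work}
Whitehill \cite{W16,W19} counted the labelings compatible with one AUC score and asked what multiple queries could do. The observation that the denominator of the score constrains the class sizes appears in \cite{W19}. Labels have also been inferred from log-loss scores \cite{W18,AXFT} and from ROC curves \cite{MH}. Reconstruction from exact or noisy linear measurements goes back to coin weighing \cite{ER} and to Dinur and Nissim \cite{DN}. Blum and Hardt \cite{BH} attack a leaderboard by correlating random submissions with their scores. Applied to our oracle, their idea gives the $n^2/m$ bound (Section \ref{sec:ties}). The effect of reporting several criteria at once is studied in \cite{AD}.

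The closest work on the defensive side is by Blanc \cite{Blanc}, who proved that subsampling controls adaptive overfitting. His bound charges each query roughly $m/n$ times the number of possible answers. The AUC has at least order $m^2$ possible values, so this certifies at most about $n^2/m^3$ queries. We replace the number of answers by $\sqrt m$ and show that this is optimal. Like Blanc, we follow Feldman and Steinke \cite{FS} in comparing the oracle with one from which a single example has been deleted. We are not aware of earlier matching bounds for a subsampled AUC oracle.

\section{The Subsampled AUC Oracle}
The test labels are $y_1,\ldots,y_n\in\{0,1\}$, and a query is a vector of guesses $\hat y\in\mathbb R^n$. For each query the oracle draws a new secret set $S$, which contains each example independently with probability $\rho=m/n$. Let $n_0$ and $n_1$ be the numbers of negatives and positives in $S$. The oracle returns
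\[
c=\frac{W}{2n_0n_1},\qquad
W=\sum_{\substack{i,j\in S\\ y_i=0,\ y_j=1}}\big(2\,\I[\hat y_i<\hat y_j]+\I[\hat y_i=\hat y_j]\big),
\]
or ``undefined'' if $n_0n_1=0$. This is the usual AUC, with half credit for ties. The value is exact; $4\log_2|S|+O(1)$ binary digits determine it. Strategies may be adaptive and randomized. A labeling is \emph{$\beta$-balanced} if each class has at least $\beta n$ members.

We write $A\lesssim B$ for $A=O(B)$. Constants in the attacks may depend on a fixed $\beta>0$, and those in the lower bounds are absolute.

\begin{theorem}\label{thm}
Let $n$ be sufficiently large and $\ln^3n\le m\le n/2$.
\begin{itemize}
\item[(a)] There is a polynomial-time strategy with $O(Q)$ queries that, for every $\beta$-balanced labeling, outputs all $n$ labels with probability at least $0.9$.
\item[(b)] Let the labels be independent, with arbitrary means $\pi_i$. If a strategy makes $k$ queries and outputs $f_1,\ldots,f_n\in[-1,1]$, then
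\begin{equation}\label{eq:gain}
\Big|\frac1n\sum_i\E\,f_i(y_i-\pi_i)\Big|\lesssim\sqrt{k/Q}.
\end{equation}
\item[(c)] Suppose that the guesses in each query must be distinct. If all $\pi_i=1/2$, then \eqref{eq:gain} holds with $n^2/m$ in place of $Q$. Conversely, for $\lambda\ge1$, $O(\lambda n^2/m)$ such queries find each label of a $\beta$-balanced labeling with probability at least $1-e^{-\lambda}$.
\end{itemize}
\end{theorem}

The $\pi_i$ can represent what the contestant's classifier already knows. For fair labels, \eqref{eq:gain} bounds the expected accuracy by $1/2+O(\sqrt{k/Q})$. Taking $f_i$ to be the centered and scaled midrank of a final guess gives the same bound, up to $O(1/n)$, for the expected AUC on the full test set.

We often use the following fact. A binomial variable with mean $\mu$ and success probability at most $1/2$ has point probabilities $O(\mu^{-1/2})$. Since it is unimodal,
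\begin{equation}\label{eq:residue}
\text{it lies in a given residue class mod $q$ with probability at most } 1/q+O(\mu^{-1/2}).
\end{equation}

\section{Canceling the Sampling Error: A Simple Example}
A query has \emph{zone} $\Omega$ if all examples outside $\Omega$ receive one common guess, larger than every guess in $\Omega$. Suppose that $S$ contains $r$ negatives and $a$ positives from $\Omega$, and let $Z$ be the contribution to $W$ of the pairs inside $\Omega$. Then
\begin{equation}\label{eq:zone}
W=(n_1-a)(n_0+r)+Z,\qquad 0\le Z\le 2ar.
\end{equation}
The first term is large and noisy, but it is a multiple of $n_1-a$.

For instance, suppose that $a=1$, that the contestant expects about $11$ sampled negatives, and that the oracle returns $c=58/99$. Then $2c=116/99$, which suggests $n_0=11$ and $n_1=9$. Dividing $116$ by $n_1-1$ gives $116=8\cdot14+4$, so $r=3$ and $Z=4$. The positive example therefore outranks two of the three negatives sampled from the zone. In this way a set of known negatives placed in the zone acts as a \emph{ruler}, on which the position of an unknown positive can be read.

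Exchanging the classes and negating the guesses leaves $c$ unchanged. Hence every procedure below has a mirror image with a ruler of positives.

The first ruler is built by \emph{single probes}: give one example a high guess and tie all the others. Once that example is sampled and $c$ is defined, the sign of $c-1/2$ is its label. Until then, $c$ is $1/2$ or undefined. For a balanced labeling this takes $O(1/\rho)$ expected queries per label.

Put $\varepsilon=10^{-4}$. The next two sections prove Theorem \ref{thm}(a) for $\rho\le n^{-\varepsilon}$ and for $\rho>n^{-\varepsilon}$, respectively.

\section{Attack 1: Locating Errors on a Long Ruler}
\begin{proposition}\label{prop:one}
If $\rho\le n^{-\varepsilon}$, then $O(n+n^2/m^{3/2})=O(Q)$ queries recover a $\beta$-balanced labeling with probability at least $0.9$, in polynomial time.
\end{proposition}

We begin by labeling $\lceil m\rceil$ independent random examples with single probes, at expected cost $O(n)$. By Chebyshev's inequality, this estimates $\E n_0$ to within $5\sqrt m$ with probability at least $0.99$. Assume that it does, and let $I$ be the interval of radius $25\sqrt m$ around the estimate.

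\begin{lemma}\label{lem:pointer}
Let $\Omega$ contain at most $1/\rho$ positives, with $\sqrt m\le\rho|\Omega|\le\beta m/5$. Put $B=\lceil\sqrt{\rho|\Omega|}\rceil$. Submit a query with zone $\Omega$ whose guesses in $\Omega$ are independent and uniform in $\{1,\ldots,B\}$. There are a constant $\gamma>0$ and a randomized rule that computes a number $\hat b$ from $c$, $B$ and $I$ such that, for $i\in\Omega$,
\[
P(\hat b=\hat y_i)-\frac{1-\rho}{B}\quad
\begin{cases}\ge\gamma\rho&\text{if }y_i=1,\\ \le\gamma\rho/3&\text{if }y_i=0.\end{cases}
\]
\end{lemma}
\begin{proof}
The rule follows the example. Write $2c$ in lowest terms. Take a uniformly random divisor of the denominator in $I$ as $n_0$, and its cofactor as $n_1$. Divide the numerator by $n_1-1$, and take the quotient as $n_0+r$ and the remainder as $Z$. Output a uniformly random integer within distance $11$ of $BZ/(2r)$. If any step is impossible, output $1$.

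If $i\notin S$, then $\hat b$ is independent of $\hat y_i$. After moving any output outside $\{1,\ldots,B\}$ to $1$, this case contributes exactly $(1-\rho)/B$. So condition on $i\in S$.

Suppose $y_i=0$. The score depends on the guesses of the $r$ sampled negatives of $\Omega$ only through their multiset. Hence $P(\hat b=\hat y_i)$ is at most the expected largest fraction of them that share a guess. By a second moment bound this is at most $\E\sqrt{1/B+1/r}=o(1)$.

Suppose $y_i=1$. With probability at least $(1-\rho)^{1/\rho}\ge1/4$, no other positive of $\Omega$ is sampled. Condition on this too, so that \eqref{eq:zone} holds with $a=1$. We need four events.

\emph{(i) The counts are typical.} With probability at least $0.99$ we have $n_0\in I$, $0.9\beta m\le n_1\le2m$ and $r=(1+o(1))\rho|\Omega|$. Then $Z\le2r<n_1-1$.

\emph{(ii) The ruler is accurate.} Given $r$ and $b=\hat y_i$, the variable $Z$ has mean $r(2b-1)/B$ and variance at most $r$. So $|BZ/(2r)-b|\le11$ with probability at least $0.99$.

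\emph{(iii) There are few divisors.} Let $n_0\in I$ and $x\in I\setminus\{n_0\}$. Then $\gcd(x,n_0)\le50\sqrt m$. If $x$ divides $n_0n_1$, then $x/\gcd(x,n_0)\gtrsim\sqrt m$ divides $n_1$. Since $n_1$ is independent of $n_0$, this has probability $O(m^{-1/2})$ by \eqref{eq:residue}. Sum over $x$ and apply Markov's inequality. Outside an event of probability $0.01$, if $n_0\in I$ then $n_0n_1$ has $O(1)$ divisors in $I$.

\emph{(iv) The fraction $W/(n_0n_1)$ is reduced.} Condition on $n_0,n_1,r,b$ and the number of sampled negatives with guess below $b$. Then $W$ is a constant plus the number with guess equal to $b$. Outside an event of probability $o(1)$, this number is binomial with success probability at most $1/2$ and mean at least $r/(2B)\gtrsim m^{1/4}$, and $n_0,n_1\le2m$. A prime $p$ then divides $W$ with probability at most $1/p+O(m^{-1/8})$. As $n_0n_1$ has $O(\ln m)$ prime factors, \eqref{eq:residue} gives
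\[
P\big(\gcd(W,n_0n_1)>1\big)\le o(1)+\sum_{p\le2m}\frac2p\Big(\frac1p+O(m^{-1/2})\Big)<0.91,
\]
where we used $\sum_p p^{-2}<0.453$.

All four events hold with probability at least $0.06$. On them, the rule picks the true $n_0$ and then outputs $b$ with probability bounded below by a constant.
\end{proof}

\begin{lemma}\label{lem:screen}
Suppose that $D$ negatives are known, where $\sqrt m/\rho\le D\le\beta n/10$, and that a given pool of examples has at most $E$ positives. For $\lambda\ge1$,
\[
O\big(\lambda(E+1/\rho)(1+\rho^{-3/2}D^{-1/2})\big)
\]
queries classify the pool so that, outside an event of probability $n^{-2}$, each member is misclassified with probability at most $e^{-\lambda}$.
\end{lemma}
\begin{proof}
Split the pool at random into $\lceil2\rho E+20/\beta\rceil$ batches. Since $1/\rho\ge n^\varepsilon$, Chernoff's bound shows that, with probability at least $1-n^{-2}$, every batch has at most $1/\rho$ positives and at most $\beta n/10$ members. For each batch, apply Lemma \ref{lem:pointer} repeatedly to the union of the batch and the ruler. Declare $i$ positive if $\hat b=\hat y_i$ with frequency above $(1-\rho)/B+2\gamma\rho/3$. By Chernoff's bound, $O(\lambda(\rho^{-1}+\rho^{-2}B^{-1}))$ repetitions suffice, and $B\ge\sqrt{\rho D}$.
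\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Order the examples at random. Label the first $K_0=\lceil20\sqrt m/(\beta\rho)\rceil$ by single probes, at expected cost $O(\sqrt m/\rho^2)=O(n^2/m^{3/2})$. We then repeatedly double the number $K$ of known labels. With probability $1-o(1)$, every prefix used contains rulers of both classes of size $\lfloor\beta K/10\rfloor$.

To label the next $K$ examples, or all that remain, start with arbitrary guesses and the error bound $E=K$. Apply Lemma \ref{lem:screen} with $\lambda=2\ln(100n/E)$ to those guessed negative, and its mirror image to those guessed positive. Adopt the resulting labels, halve $E$, and repeat until $E<1$.

By Markov's inequality, a round leaves more than $E/2$ errors with probability at most $2KE/(100n)^2+2n^{-2}$. The sum over all rounds and all $K$ is less than $0.01$. If no round fails, every label is right. The rounds for one value of $K$ cost
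\[
O\Big(\big(K\ln(100n/K)+\rho^{-1}\ln^2n\big)\big(1+\rho^{-3/2}K^{-1/2}\big)\Big).
\]
The sum over $K=K_0,2K_0,\ldots$ is
\[
O\big(n+\rho^{-3/2}n^{1/2}+\rho^{-1}\ln^3n+\rho^{-2}m^{-1/4}\ln^2n\big)=O(n+n^2/m^{3/2}),
\]
because $m\ge\ln^3n$. Finally, abort if the single probes take more than $100$ times the bound on their expected cost.
\end{proof}

\section{Attack 2: Reading Many Labels from One Score}
For larger subsets we must learn many labels per query. A short ruler will do, but it has to be read almost without error.

\begin{proposition}\label{prop:two}
If $n^{-\varepsilon}<\rho\le1/2$, then $O(n\ln(1/\rho)/\ln n)$ queries recover a $\beta$-balanced labeling with probability at least $0.9$, in polynomial time.
\end{proposition}

Put $T=m^{1/20}$. The next lemma lets the contestant score a small zone in isolation.

\begin{lemma}\label{lem:zoom}
Let $|\Omega|\le\beta n/2$. Condition on the guesses and on $S\cap\Omega$, and suppose that $1\le r\le T$ and $a\le T$. There is a polynomial-time rule, depending only on $c$ and $m$, with the following property with probability at least $1-m^{-1/25}$. It reports nothing if $a=0$, and it reports the AUC $Z/(2ar)$ of the zone if $a\ge1$.
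\end{lemma}
\begin{proof}
Write $X=n_0$, $Y=n_1$ and $e=Z-ar$. By \eqref{eq:zone},
\begin{equation}\label{eq:explain}
2c-1=\frac{rY-aX+e}{XY}.
\end{equation}
The variables $X,Y$ are independent, have point probabilities $O(m^{-1/2})$, and lie in $[\beta m/2,2m]$ except with exponentially small probability.

If the reduced denominator of $2c-1$ is at most $2m$, report nothing. This covers $a=0$, where $2c-1=r/X$. Otherwise, search for an \emph{explanation}: integers $X',Y'\in[1,2m]$, $r',a'\in[1,T]$ and $e'\in[-T^2,T^2]$ that satisfy \eqref{eq:explain}. Report $1/2+e'/(2a'r')$. For $a\ge1$ the true values form an explanation. We show that, with high probability, the denominator is large and every explanation has $e'/(a'r')=e/(ar)$.

We use the bound $m^{o(1)}$ on the number of divisors of a nonzero integer of size $m^{O(1)}$. The number $g=\gcd(rY-aX+e,XY)$ divides $\gcd(rY+e,X)\gcd(aX-e,Y)$. By the divisor bound and \eqref{eq:residue}, each factor exceeds $T$ with probability at most $m^{o(1)}/T$. So assume $g\le T^2$. The reduced denominator $XY/g$ then exceeds $2m$.

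Any explanation has $X'Y'=hXY/g$ for a positive integer $h\lesssim T^2$. Comparing numerators gives
\[
g(r'Y'-a'X')=\alpha Y+\zeta,\qquad\text{where }\alpha=hr,\quad\zeta=he-ge'-haX.
\]
Put $\theta=gha'r'$ and $s=g(r'Y'+a'X')$. Then $s^2=(\alpha Y+\zeta)^2+4\theta XY$. Completing the square gives
\begin{equation}\label{eq:squares}
(\alpha^2Y+\alpha\zeta+2\theta X)^2-(\alpha s)^2=4\theta X\big(\alpha(he-ge')+(\theta-h^2ar)X\big).
\end{equation}
Fix one of the $O(T^8)$ choices of $(g,h,r',a',e')$ with $e'/(a'r')\ne e/(ar)$. Then $he-ge'$ and $\theta-h^2ar$ are not both zero, so the right side vanishes for at most one positive $X$. For any other $X$, factoring the difference of squares shows that \eqref{eq:squares} is solvable for only $m^{o(1)}$ values of $Y$. This choice therefore occurs with probability at most $m^{-1/2+o(1)}$. The total failure probability is at most $m^{o(1)}(T^{-1}+T^8m^{-1/2})\le m^{-1/25}$.
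\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Use single probes on random examples to find rulers of both classes of size $\lfloor T/(4\rho)\rfloor$. The expected cost is $O(T/\rho^2)=o(n/\ln n)$. Put
\[
L=\Big\lceil\frac{\varepsilon\ln n}{\ln(3/\rho)}\Big\rceil,\qquad F=\lfloor L/\rho\rfloor,\qquad\eta=T^{-1/3}.
\]
Form a zone from the negative ruler and at most $F$ \emph{active} examples. Give all its members independent uniform guesses in $[0,1]$. Let $A^*$ be the set of sampled positives in the zone. We have $|A^*|\le F\le T$, and $T/8\le r\le T$ except with probability $n^{-\omega(1)}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with a similar exception, the AUC of the zone is within $\eta$ of the mean guess in $A^*$ whenever $A^*$ is nonempty.

If Lemma \ref{lem:zoom} reports a value, search for a nonempty set $A$ of at most $5L$ active examples whose mean guess is within $\eta$ of it. If there is one, cast a positive vote for each member. The number of candidate sets is at most
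\[
\rho^{-5L}(1+\rho)^F\le(3/\rho)^{5L}\lesssim n^{10\varepsilon}.
\]
If $A\ne A^*$, some uniform guess has a coefficient of size at least $1/F$ in the difference of their means. The two means are thus within $2\eta$ with probability at most $4\eta F$. By a union bound, the following holds with probability at least $1-n^{-1/100}$: the votes go exactly to $A^*$ if $|A^*|\le5L$, and no votes are cast otherwise. Given that a particular active positive is sampled, $|A^*|\le5L$ with probability at least $3/4$, by Markov's inequality.

A round consists of this query and its mirror image. Whatever happened earlier, each active example receives a correct vote with probability at least $\rho/2$, and a wrong vote with probability at most $n^{-1/100}$. When an example has $400$ votes for one label, assign that label and activate another example in its place.

Each example is active for $O(1/\rho)$ rounds in expectation, and for $O(\rho^{-1}\ln n)$ rounds with probability at least $1-n^{-2}$. Its chance of $400$ wrong votes in that time is at most $O(\rho^{-1}n^{-1/100}\ln n)^{400}\le n^{-2}$. The expected number of rounds with $F$ active examples is $O(n/(\rho F))=O(n/L)$. With high probability only $O(\rho^{-1}\ln n)$ rounds follow them. Markov's inequality completes the proof.
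\end{proof}

\section{No Attack Can Save More Than a Constant Factor}
We now prove Theorem \ref{thm}(b). We help the contestant by reporting the whole triple $O=(n_0,n_1,W)$. For a fixed labeling and query, let $X_i=\I[i\in S]$ and $p_i=P(X_i=1\mid O)$, and define
\[
s(y,\hat y)=\sum_i\E(p_i-\rho)^2.
\]
This measures what the answer says about \emph{which examples were sampled}. We will prove:

\begin{proposition}\label{prop:single}
For every labeling and every query, $s(y,\hat y)\lesssim\min\{\rho\sqrt m,\ \ln m/\ln(1/\rho)\}\lesssim n/Q$.
\end{proposition}

\subsection{From One Query to Many}
The \emph{transcript} consists of the contestant's random choices, queries and answers.

\begin{lemma}\label{lem:many}
Fix $y$ and a strategy with at most $k$ queries $\hat y^1,\hat y^2,\ldots$. Let $\Delta_i$ be the total variation distance between the law of the transcript and its law when example $i$ is never sampled. Then
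\[
\frac1n\sum_i\Delta_i\le4\Big(\frac1n\,\E\sum_t s(y,\hat y^t)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $p_{i,t}$ be the value of $p_i$ at query $t$. The likelihood ratio of the second law to the first is the martingale $M_t=\prod_{u\le t}(1-p_{i,u})/(1-\rho)$, and $\Delta_i=\E(1-M_k)_+$. Let $M^*$ be the first value of $M_t$ above $2$, or $M_k$ if there is none. Then $(1-M_k)_+\le|M^*-1|$. Orthogonality of the increments and $\rho\le1/2$ give $\E(M^*-1)^2\le16\,\E\sum_t(p_{i,t}-\rho)^2$. Now apply Cauchy--Schwarz.
\end{proof}

If $i$ is never sampled, then $f_i$ is independent of $y_i$. Hence $|\E f_i(y_i-\pi_i)|\le2\E\Delta_i$, and Proposition \ref{prop:single} implies Theorem \ref{thm}(b).

\subsection{Information about the Subset}
Let $O$ be any function of independent Bernoulli($\rho$) variables $X_i$, and let $p_i=P(X_i=1\mid O)$. Write
\[
P(o)=P(O=o),\qquad P^*(o)=\max_iP(O=o\mid X_i=1),
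\]
so that $\max_ip_i/\rho=P^*(o)/P(o)$. Let $d_i$ be the relative entropy of Bernoulli($p_i$) from Bernoulli($\rho$), and put $D_A=\sum_{i\in A}d_i$ and $D=\sum_id_i$. Since the $X_i$ are independent, $D_A$ is at most the relative entropy of the posterior law of $(X_i)_{i\in A}$ from its prior. In particular, $D\le\ln(1/P(o))$.

We have $d_i\ge\rho\,\psi(p_i/\rho)$, where $\psi(x)=x\ln x-x+1$. Also, $\psi(x)/(x-1)^2$ is decreasing, and $\psi(x)\gtrsim\min\{(x-1)^2,|x-1|\}$. Therefore
\begin{align}
|p_i-\rho|&\lesssim\sqrt{\rho d_i}+d_i,\label{eq:small}\\
\sum_i(p_i-\rho)^2&\lesssim\rho D\,\frac R{\ln R}\qquad\text{whenever }R\ge\max\{2,P^*(o)/P(o)\}.\label{eq:large}
\end{align}
Finally, suppose that $O$ takes values in $\mathbb Z^2$ or $\mathbb Z^3$ and that $\E\|O\|\le M^{O(1)}$. Then
\begin{equation}\label{eq:entropy}
\E\ln^2(1/P(O))\lesssim\ln^2M.
\end{equation}
Indeed, for the probability distribution $q(o)\propto(1+\|o\|)^{-4}$, the event $P(O)<e^{-\lambda}q(O)$ has probability at most $e^{-\lambda}$.

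\subsection{A Score Distinguishes Only $O(\sqrt m)$ Positions}
By \eqref{eq:large}, we need to control $\sum_oP^*(o)$. A sum of this kind, introduced by Shtarkov \cite{Sh}, counts how many distributions in a family can be told apart. The next lemma is the main step.

\begin{lemma}\label{lem:resolution}
Let $X_1,\ldots,X_N$ be independent Bernoulli($\rho$) variables, with $\rho\le1/2$ and $\mu=\rho N\le M$, where $M\ge2$. Let $w_i\in[0,M]$ be integers, and let $0=t_0\le t_1\le\cdots\le t_G=N$. Put
\[
U=\sum_iX_i\cdot(1,w_i),\qquad Z_g=\sum_{i\le t_{g-1}}X_i+\sum_{i\le t_g}X_i\quad(1\le g\le G).
\]
Then $\displaystyle\sum_{u,z}\max_gP(U=u,Z_g=z)\lesssim\sqrt M$.
\end{lemma}
\begin{proof}
Call each $g$ a \emph{cut}, and call $\mu$ the \emph{mass} of the instance. If $g(u,z)$ attains the maximum, the sum equals
\begin{equation}\label{eq:hits}
\E\,\#\{z:Z_{g(U,z)}=z\}.
\end{equation}
Since $0\le Z_g\le2\sum_iX_i$, this is at most $2\mu+1$. We may thus assume that $M$ is large.

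We prove the following for an absolute constant $C_0\ge2$, any fixed $\delta>0$, large $M$, and $\mu\ge M^{1/4}$:
\begin{quote}
The cuts can be divided into \emph{good} cuts, for which the sum is $O(\sqrt{\mu/\delta})$, and at most $C_0$ further families. For each family, the sum is at most $1$ or at most the sum for an instance of mass less than $\delta\mu$.
\end{quote}
To deduce the lemma, take $\delta=C_0^{-3}$ and iterate until the mass is below $M^{1/4}$. At depth $j$ there are at most $C_0^j$ instances, each of mass at most $C_0^{-3j}M$. The good cuts contribute $O(\sqrt M\sum_jC_0^{-j/2})$. There are $O(M^{1/4})$ terminal instances and families, each contributing $O(M^{1/4})$.

{\bf Step 1: Choose side information.}
For $j\ge1$, divide the even indices into their $K=2^{j-1}$ residue classes modulo $2^j$. Let $U_A$ be the part of $U$ that comes from class $A$, and let $h_j$ be the average entropy of the $U_A$. If $A$ splits into $A_1,A_2$ at the next level, independence gives
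\[
\sum_{i\in A}I(X_i;U_A)\le I(X_{A_1};U_A)+I(X_{A_2};U_A)=2H(U_A)-H(U_{A_1})-H(U_{A_2}).
\]
The average of the right side is $2(h_j-h_{j+1})$. By \eqref{eq:entropy}, $0\le h_j\lesssim\ln M$. There are $\gtrsim\ln M$ consecutive values of $j$ with $\mu^{0.8}\le2^j\le\mu^{0.9}$, so one of them has $h_j-h_{j+1}\lesssim1$. Fix this $j$, and let $\mathcal U=(U_A)_A$. For $i\in A$, define $p_i$ and $d_i$ by conditioning on $U_A$. Then
\begin{equation}\label{eq:scale}
\frac1K\sum_A\E D_A\lesssim1,\qquad\E D_A^2\lesssim\ln^2M.
\end{equation}
Let $Z'_g$ be the part of $Z_g$ that comes from even indices. Call $g$ \emph{good} if $\E\Var(Z'_g\mid\mathcal U)\ge\delta\mu/100$, and \emph{bad} otherwise.

{\bf Step 2: The bad cuts form few clusters.}
Let $g<g'$ be bad, and suppose that $J=(t_{g-1},t_{g'}]$ has length at least $\delta N$. Then $Y=Z'_{g'}-Z'_g$ is a sum of the even-indexed variables in $J$, with coefficients in $\{1,2\}$. We have $\Var Y\ge\rho|J|/5$, whereas $\E\Var(Y\mid\mathcal U)\le\delta\mu/25\le\rho|J|/25$. The classes are independent and $|A\cap J|\le|J|/K$. So the law of total variance and \eqref{eq:small} give
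\[
\frac{\rho|J|}{10}\le\Var\E[Y\mid\mathcal U]\lesssim\sum_A\E\Big(\frac{\rho|J|}KD_{A\cap J}+D_{A\cap J}^2\Big).
\]
Divide by $\rho|J|$ and sum over any collection of disjoint intervals of this kind. By \eqref{eq:scale}, their number is $O(1+K\ln^2M/(\delta\mu))$. For large $M$ this is bounded by a constant that does not depend on $\delta$.

Now take the first bad cut $g$, and the first bad $g'>g$ with $t_{g'}-t_{g-1}\ge\delta N$. Make one family from the bad cuts before $g'$ and another from $g'$ alone. Repeat after $g'$. If there is no such $g'$, the remaining bad cuts form the last family. This gives at most $C_0$ families. Each is a single cut, whose sum is $1$, or spans an interval of fewer than $\delta N$ indices. In the second case, condition on all variables outside the interval. This can only increase the sum, and it leaves a translate of an instance of mass less than $\delta\mu$.

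{\bf Step 3: Replace exact hits by smoothed hits.}
From now on, $g(u,z)$ maximizes over the good cuts. At a cost of $O(1)$ in \eqref{eq:hits}, discard the event $\sum_iX_i>2\mu$. Then $z\le4\mu$, and only $O(M^4)$ pairs $(u,z)$ remain. Put $L_u=\#\{z:Z_{g(u,z)}=z\}$. We must bound $\E L_U$.

Let $\ell=\mu^{0.4}$, and divide the indices into consecutive blocks of mass between $\ell$ and $2\ell$. Assign a cut $g$ to the block containing $t_g$, with $0$ belonging to the first block. Let $L_{u,b}$ be the part of $L_u$ whose cuts belong to block $b$. All cuts of a block but the first also have $t_{g-1}$ in that block. Hence $L_{u,b}$ is at most $2$ plus twice the sum of the $X_i$ in the block. Outside an event of probability $M^{-\omega(1)}$, we thus have $L_{u,b}\le10\ell$ for all $u$ and $b$.

Let $\mathcal F_b$ be generated by all even-indexed variables and by the odd-indexed variables in the first $b$ blocks. Then $L_{u,b}$ is $\mathcal F_b$-measurable. Put
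\[
\Lambda_u=\sum_{b\ge2}\E[L_{u,b}\mid\mathcal F_{b-2}].
\]
For $\xi\in[0,1]$ we have $\E[e^\xi\mid\mathcal F]\le\exp(2\E[\xi\mid\mathcal F])$. Apply this to $\xi=\min\{1,L_{u,b}/(10\ell)\}$, separately along the even and the odd blocks. Markov's inequality for the two resulting supermartingales, with a union bound over $u$, gives
\[
L_u\le2\Lambda_u+O(\ell\ln M)\quad\text{for all }u
\]
with probability $1-O(M^{-2})$. Since $L_u\le4\mu+1$, we obtain $\E L_U\le2\E\Lambda_U+O(\sqrt\mu)$.

{\bf Step 4: Bound the smoothed hits.}
Suppose $g=g(u,z)$ belongs to block $b\ge2$. Its term in $\Lambda_u$ is
\[
\kappa(z-Z''-Z'_g).
\]
Here $Z''$ is the contribution to $Z_g$ of the odd indices in the first $b-2$ blocks, and $\kappa$ is the probability mass function of the contribution of the odd indices in blocks $b-1$ and $b$. All coefficients in block $b-1$ are $1$ or $2$. So the latter contribution is a sum of two independent parts, each with point probabilities $O(\ell^{-1/2})$ and variance $O(\ell)$. Let $x_0$ be its mean. For it to equal $x$, one part must deviate from its own mean by at least $|x-x_0|/2$. Chebyshev's inequality gives
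\begin{equation}\label{eq:kernel}
\kappa(x)\lesssim\ell^{-1/2}\big(1+|x-x_0|/\sqrt\ell\big)^{-2}.
\end{equation}

Condition on $\mathcal U$ and all odd-indexed variables. This fixes $U$, and hence $g(U,z)$ and $Z''$. The variable $Z'_g$ is now a sum of independent terms, one per class. The number of ones in each class is recorded in $\mathcal U$. Outside an event of probability $M^{-\omega(1)}$, all these numbers are at most $3\mu^{0.2}$, so every term lies in $[0,6\mu^{0.2}]$.

For a fixed good $g$, the quantity $\Var(Z'_g\mid\mathcal U)$ is a sum of $K\le\mu^{0.9}$ independent variables. Truncating them at $36\mu^{0.4}$ changes its mean by $o(1)$. By Hoeffding's inequality, it is at least $\delta\mu/200$ except with probability $\exp(-\Omega(\delta^2\mu^{0.3}))$. This bound therefore holds simultaneously for all $O(M^4)$ cuts $g(u,z)$, outside an event of probability $M^{-\omega(1)}$.

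The Berry--Esseen theorem now shows that $Z'_g$ lies in any interval of length $\sqrt\ell=\mu^{0.2}$ with conditional probability $O(\sqrt{\ell/(\delta\mu)})$. By \eqref{eq:kernel}, each term of $\Lambda_U$ has conditional mean $O(1/\sqrt{\delta\mu})$. There are at most $4\mu+1$ terms, each at most $1$. Hence $\E\Lambda_U\lesssim\sqrt{\mu/\delta}$, as claimed.
\end{proof}

\subsection{Proof of Proposition \ref{prop:single}}
Taking $R=1/\rho$ in \eqref{eq:large} and using \eqref{eq:entropy} gives $s\lesssim\ln m/\ln(1/\rho)$.

For the other bound, we first show that
\begin{equation}\label{eq:shtarkov}
\sum_oP^*(o)\lesssim\sqrt m.
\end{equation}
By symmetry it suffices to maximize over positives $i$. Let $O_i$ be the answer when an extra copy of $i$ is added to $S$. Then
\[
P(O=o\mid X_i=1)=P(O_i=o\mid X_i=0)\le2P(O_i=o).
\]
Condition on the sampled positives, which can only increase the sum of maxima. List the negatives in increasing order of guess. Let $t_g$ count those whose guess is at most the $g$th smallest distinct guess in the query. Then $(n_0,W)$ has the form of $U$ in Lemma \ref{lem:resolution}, with weights at most $2n_1$. If $i$ has the $g$th smallest guess, then $O_i=(n_0,n_1+1,W+Z_g)$. The lemma bounds the conditional sum by $O(\sqrt{m+2n_1})$, and averaging gives \eqref{eq:shtarkov}.

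Now take $R=\max\{\sqrt m,P^*(o)/P(o)\}$ in \eqref{eq:large}. Since $D\le\ln(1/P)=\ln(P^*/P)+\ln(1/P^*)$,
\[
\frac s\rho\lesssim\frac{\sqrt m}{\ln m}\sum_oP(o)\ln\frac1{P(o)}+\sum_oP^*(o)\Big(1+\frac{\ln(1/P^*(o))}{\ln m}\Big).
\]
The first term is $O(\sqrt m)$ by \eqref{eq:entropy}. In the second, the answers with $P^*(o)\ge m^{-5}$ contribute $O(\sqrt m)$ by \eqref{eq:shtarkov}. Each other answer contributes $O(P^*(o)^{0.9})$. There are $O(m^4)$ answers with $n_0+n_1\le3m$. For each $v>3m$ there are $O(v^3)$ answers with $n_0+n_1=v$, and these have $P^*(o)\le e^{-\Omega(v)}$. The other answers thus contribute $O(1)$ in total. \qed

\section{Breaking Ties Raises the Cost to $n^2/m$}\label{sec:ties}
This section proves Theorem \ref{thm}(c). The lower bound also covers an oracle that breaks ties at random before scoring, since the contestant could simulate that step.

For the attack, use independent uniform guesses in $[0,1]$, in the manner of \cite{BH}, and treat ``undefined'' as $c=1/2$. Given a sample that contains $i$ and both classes, $(\hat y_i-\frac12)(c-\frac12)$ has mean $1/(12n_1)$ if $y_i=1$, and $-1/(12n_0)$ if $y_i=0$. For other samples its mean is zero. Overall its mean has the sign of $y_i-\frac12$ and size $\gtrsim1/n$, and its variance is $O(1/m)$. By Bernstein's inequality, the average of $O(\lambda n^2/m)$ repetitions has the right sign with probability at least $1-e^{-\lambda}$.

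For the lower bound, call a tie-free query \emph{mixed} if at least $n/4$ pairs of neighbors in its ranking have different labels.

\begin{lemma}\label{lem:mixed}
A mixed query has $s(y,\hat y)\lesssim\rho$.
\end{lemma}
\begin{proof}
By symmetry it suffices to bound the terms of $s$ for positives. Reveal the sampled negatives; by Jensen's inequality this can only increase those terms. They divide the ranking into $n_0+1$ gaps. Let $w_i$ be the number of sampled negatives below the positive $i$. The answer is now equivalent to $Y=\sum_{y_i=1}X_i\cdot(1,w_i)$.

Cut the ranking into windows of length $w=\lceil100/\rho\rceil$. There are $\gtrsim m$ windows with at least $w/10$ label changes. Each of these splits into three consecutive pieces, each containing at least $1/\rho$ examples of each class. With probability bounded below, independently across windows, the outer pieces contain a sampled negative and the middle piece does not. So, with probability $1-e^{-\Omega(m)}$, we have $n_0\le2m$ and there are $\gtrsim m$ gaps with at least $1/\rho$ positives each.

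On the exceptional event, reveal also the number of positives sampled from each gap. Each gap then contributes at most $\rho$, so the exceptional event contributes $O(\rho)$ in expectation.

Otherwise, split the positives into two sets, each containing $\nu\gtrsim m$ of these gaps, and write $Y=Y_1+Y_2$ accordingly. We claim that each $Y_j$ has point probabilities $O(m^{-2})$. We use Hal\'asz's method \cite{Ha}. Let $V$ be the set of weights of the $\nu$ gaps, and write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For a constant $\gamma>0$, Fourier inversion bounds every point probability by
\[
\int_0^1\!\!\int_0^1e^{-2\gamma\Phi(\alpha,\theta)}\,d\alpha\,d\theta,\qquad\Phi=\sum_{v\in V}\langle\alpha+\theta v\rangle^2.
\]
H\"older's inequality gives $\int e^{-\gamma\Phi}d\alpha\lesssim\nu^{-1/2}$. Also $\Phi\ge\Psi(\theta)/4$, where $\Psi(\theta)=\nu^{-1}\sum_{v,v'\in V}\langle\theta(v-v')\rangle^2$.

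If $\Psi(\theta)\le\nu/40$, then $|\sum_ve^{2\pi\mathrm i\theta v}|^2\ge\nu^2/2$. By Parseval's identity, such $\theta$ have measure at most $2/\nu$. The $j$-fold sumset of $\{\Psi\le t\}$ lies in $\{\Psi\le j^2t\}$. Kneser's inequality $|A+B|\ge\min\{1,|A|+|B|\}$ for nonempty closed subsets of the circle therefore gives $|\{\Psi\le t\}|\lesssim\sqrt t\,\nu^{-3/2}$ for $t\le\nu/40$. Hence $\int e^{-\gamma\Psi/4}d\theta\lesssim\nu^{-3/2}$, which proves the claim.

Define $P$, $P^*$ and $D$ for the answer $Y$. Let $\|o\|$ be the length of $o-\E Y$ after its coordinates are divided by $m^{1/2}$ and $m^{3/2}$. On this scale each centered $Y_j$ has bounded fourth moment, and each vector $(1,w_i)$ has length $o(1)$. Arguing as for \eqref{eq:kernel}, and using $P^*(o)\le2\max_iP(o-(1,w_i))$, we get
\[
P(o),\ P^*(o)\le A(1+\|o\|)^{-4}\qquad\text{for some }A\asymp m^{-2}.
\]
Take $A$ also larger than the point probabilities of the $Y_j$. The posterior law of the $X_i$ in either set then has density at most $A/P(o)$ with respect to the prior. So $D\le2\ln(A/P(o))$. By \eqref{eq:large} with $R=\max\{2,P^*/P\}$, the contribution of the positives is at most a constant times
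\[
\rho\sum_o\Big(P\ln\frac AP+P^*+P^*\ln\frac A{P^*}\Big)\lesssim\rho A\sum_o(1+\|o\|)^{-3}\lesssim\rho.\qedhere
\]
\end{proof}

It remains to show that a contestant is unlikely ever to submit an unmixed query. Let the labels be fair, and assume $1\le k\le n^2$. For the analysis, color each example red or blue by an independent fair coin. For each query, let $x$ count the neighboring pairs with different labels. Let $x_R$ and $x_B$ count those of them that are entirely red and entirely blue. The colors are independent of the transcript. By the bounded differences inequality, outside an event of probability $e^{-\Omega(n)}$, every query has $x_R$ and $x_B$ within $n/100$ of $x/4$, and has at least $0.24n$ blue neighboring pairs.

Stop the interaction at the first query with $x_R<n/12$, before that query is answered. Outside the exceptional event, every answered query is mixed. Lemmas \ref{lem:many} and \ref{lem:mixed} give $\sum_i\E\Delta_i\lesssim\sqrt{km}$ for the stopped transcript. The stopping rule uses no blue label. Hence
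\begin{equation}\label{eq:blue}
\Big|\E\sum_{i\text{ blue}}g_i(2y_i-1)\Big|\lesssim\sqrt{km}
\end{equation}
whenever $g_i\in[-1,1]$ depends only on the colors, the stopped transcript and the labels other than $y_i$.

First let $g_i=2y_j-1$ if the interaction was stopped and the successor $j$ of $i$ in the last ranking is blue, and let $g_i=0$ otherwise. On stopping, outside the exceptional event, the sum in \eqref{eq:blue} is at least $0.24n-2(n/12+n/50)=n/30$. So the probability of stopping is $O(\sqrt{km}/n)$.

Next let $g_i=f_i$ if the interaction was not stopped, and $g_i=0$ otherwise. This gives $|\E\sum_{i\text{ blue}}f_i(2y_i-1)|\lesssim\sqrt{km}$. Since the colors are independent of $f$ and $y$, that expectation is half of the corresponding sum over all $i$. Dividing by $n$ completes the proof of Theorem \ref{thm}. \qed

\section{Conclusion}
An oracle that reports the exact AUC of a fresh random subset withstands $\Theta(Q)$ queries. Within a constant factor of that budget, the best attack goes from little better than chance to recovering the whole test set. The protection is weaker than the sampling error suggests. In particular, shrinking the subset from $n^{0.99}$ examples to $n^{2/3}$ makes the leaderboard much noisier and gains only a constant factor in safety.

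For organizers there is a simple remedy. Breaking ties at random leaves the expected score of every submission unchanged, and it raises the cost of learning random labels to $\Theta(n^2/m)$ queries.

We have not optimized the constants, and our results concern subsets that are redrawn for each query. Lemma \ref{lem:many} and inequality \eqref{eq:large} hold for any score. Finding the analogue of Lemma \ref{lem:resolution} for average precision or for the full ROC curve would show how many queries those scores can safely answer.

\end{document}
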